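# What Interpoint Distances Can Decide About Two Predictor Groups: An Exact Dichotomy in Proportional Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hewage and Sang compare two predictor groups, and assess the value added by one of them, through categorical Gini correlations. These statistics use only the class labels and the interpoint distances. This article determines which such questions can be settled by *any* procedure based on that information.

Each group is modelled as a bounded signal of fixed dimension observed in standard Gaussian noise, and the dimensions of the groups grow in proportion to the sample size. Within each class, the joint law of the two signals is otherwise arbitrary. A finite-dimensional variational problem selects a projection of the signal, called its visible part. Except at finitely many values of the ratio of sample size to dimension, two signal laws can be told apart with vanishing error if and only if their visible parts are not congruent. When the visible parts are congruent, the laws of the distances are mutually contiguous.

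This gives the exact threshold for testing one finite-rank spiked model with rotation-invariant loadings against another, even when both contain detectable components. In the same model, the Gini correlations depend to first order only on the class means.

## 1 Introduction

A classification study often records several groups of numerical predictors on the same subjects, such as two gene panels or two kinds of sensor. Before building a classifier, one would like to know which group says more about the label, and whether the second group is useful once the first is available.

Hewage and Sang [8] approach both questions through the categorical Gini correlation (CGC) of Dang et al. [4]. For a label $Z$ with class probabilities $\pi_1,\dots,\pi_K$, it is

$$
\rho_g(X,Z)=1-\frac{\sum_k\pi_k\,\mathbb E\|X^{(k)}-X^{(k)\prime}\|}{\mathbb E\|X-X'\|},
$$

where $X^{(k)}$ has the law of $X$ in class $k$ and primes denote independent copies. They compare $X\in\mathbb R^p$ with $Y\in\mathbb R^q$ through $\hat\rho_g(X,Z)-\hat\rho_g(Y,Z)$. They measure the added value of $Y$ by $\hat\rho_g(W,Z)-\hat\rho_g(X,Z)$, where $W=(X,Y)$.

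Their theory keeps $p$ and $q$ fixed, but two of their three applications involve hundreds of predictors, with 506 and 1200 observations. The added-value statistic is negative in all three, and it decreases as more genes are added to the first. When such a statistic finds nothing, either it is inadequate or the distances do not contain the answer. In the second case, kernel CGCs, distance correlations and nearest-neighbour statistics must fail as well.

This article locates the boundary between the two cases for bounded, fixed-dimensional signals in standard Gaussian noise, with $n$, $p$ and $q$ proportional. The groups may be dependent and of unequal dimensions. Away from finitely many critical ratios, the distances identify the whole class-conditional law of one projection of the signal, up to isometries. Deleting the rest of the signal produces a contiguous experiment.

The high-dimensional behaviour of particular distance statistics is well studied; see Sang and Dang [19] and Yan and Zhang [22]. Limits that apply to all procedures come from the theory of spiked matrices, where the reference model is pure noise. Onatski, Moreira and Hallin [13] proved contiguity for subcritical Gaussian signals, and second moment bounds for other signals are given in [1, 15]. El Alaoui, Krzakala and Jordan [6] reached the exact threshold in the rank-one Wigner model. For rank-one rectangular matrices, El Alaoui and Jordan [5] covered a part of the subcritical region. Testing one planted model against another has been analysed for low-degree polynomial tests [18, 20]. We know of no earlier result that gives the exact information-theoretic threshold between two general finite-rank signal laws.

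Several ingredients are taken from elsewhere. The variational problem is the replica-symmetric formula for low-rank matrix estimation [3, 9, 10, 16]. We include a proof of the version needed here, following the Hamilton–Jacobi viewpoint of [3]. Pinning a posterior with a little side information goes back to [7, 11]. Mossel, Sly and Sohn [12] passed from failure of recovery to contiguity in sparse block models. Subspaces that become learnable in succession appear, for message passing algorithms, in [21].

The contributions of this paper, all within the model just described, are:

- A necessary and sufficient condition, at noncritical ratios, for distances to separate two signal laws, with mutual contiguity whenever it fails.
- A second moment method that reaches the exact threshold when the reference model itself contains a detectable signal.
- Consequences for predictor comparison and added value, including an example with an explicit sample size threshold.

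Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\preceq$ is the positive semidefinite order, and $\Pi_V$ is the orthogonal projection on $V$. The signal and observation spaces each split into two summands, one for each group. "Block-diagonal" refers to this splitting, also for rectangular matrices, and $[A]$ is the block-diagonal part of $A$. Two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both.

Section 2 states the results, Section 3 gives two examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Comparing two predictor groups through distances

We observe $n$ independent pairs $(X,Y)$, of which $n_k$ belong to class $k$. Let $\mathcal D_n$ consist of the labels and the two distance matrices $(\|X_i-X_j\|)$ and $(\|Y_i-Y_j\|)$. The distances for $W$ are a function of $\mathcal D_n$. We impose the following conditions.

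**C1.** $X=U_1x_{(1)}+\varepsilon_1$ and $Y=U_2x_{(2)}+\varepsilon_2$. The matrix $U_j$ has $d_j$ orthonormal columns, and $(\varepsilon_1,\varepsilon_2)$ is standard normal and independent of the signal $x=(x_{(1)},x_{(2)})$.

**C2.** The dimensions $d_1,d_2$ and the law $P_k$ of $x$ in class $k$ are fixed. Each $P_k$ has bounded support, and $\sum_k\pi_k\int x\,dP_k=0$.

**C3.** As $N=p+q\to\infty$, we have $p/N\to\gamma_1>0$, $q/N\to\gamma_2>0$ and $n/N\to\delta\in(0,\infty)$. The class sizes are nonrandom, with $n_k=n\pi_k+O(\sqrt n)$ and $\pi_k>0$.

The centring in C2 costs nothing, because distances are translation invariant. The law of $\mathcal D_n$ does not depend on the loadings $U_1,U_2$. We call $P=(P_1,\dots,P_K)$ the *signal law*.

### 2.1 The visible part of a signal law

Put $d=d_1+d_2$ and $\Gamma=\operatorname{diag}(\gamma_1I_{d_1},\gamma_2I_{d_2})$. For $Q\succeq0$, consider the $d$-dimensional observation

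$$
y=Q^{1/2}x+g,\qquad g\sim\mathcal N(0,I_d).
$$

Let $\psi_k(Q)$ be the Kullback–Leibler divergence of the law of $y$ in class $k$ from $\mathcal N(0,I_d)$, and let $\psi=\sum_k\pi_k\psi_k$. On the block-diagonal matrices with $0\preceq Q\prec I$, define

$$
\Phi_\delta(Q)=\delta\psi(Q)-J(Q),\qquad J(Q)=-\tfrac12\operatorname{tr}\Gamma\{Q+\log(I-Q)\}.\tag{1}
$$

**Proposition 2.1.** *Under C2, the maximizers of $\Phi_\delta$ have a largest element $Q_\delta$ in the order $\preceq$, and $Q_\delta$ is nondecreasing in $\delta$. The maximizer is unique for all but countably many $\delta$.*

Let $V_\delta=V_{\delta,1}\oplus V_{\delta,2}$ be the range of $Q_\delta$. A ratio $\delta$ is *critical* if this subspace is not constant near $\delta$. There are at most $d$ critical ratios.

The *visible part* of $P$ is the family of class-conditional laws of $\Pi_{V_\delta}x$. Two visible parts are *congruent* if a pair of bijective linear isometries, one for each summand $V_{\delta,j}$, carries the first to the second in every class.

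### 2.2 The dichotomy

**Theorem 2.1.** *Let $P$ and $\tilde P$ satisfy C1–C3 with the same $p$, $q$ and class sizes. Their signal dimensions may differ. Suppose that $\delta$ is critical for neither.*

*(a) If the visible parts are congruent, the two laws of $\mathcal D_n$ are mutually contiguous.*

*(b) Otherwise, the total variation distance between the two laws of $\mathcal D_n$ tends to one.*

In case (a), a test whose size tends to zero has power tending to zero. A test of fixed level below one has power bounded away from one.

Statements such as "$X$ has smaller Bayes error than $Y$" or "$Y$ is independent of $Z$ given $X$" are properties of the signal law. The theorem therefore shows when they can be decided.

**Corollary 2.1.** *Let $\mathcal H_0$ and $\mathcal H_1$ be countable families of signal laws satisfying C1–C3, for none of which $\delta$ is critical. There is a test based on $\mathcal D_n$ whose error tends to zero at every member of $\mathcal H_0\cup\mathcal H_1$ if and only if no member of $\mathcal H_0$ has a visible part congruent to that of a member of $\mathcal H_1$.*

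**Remark 2.1.** Part (a) is proved for the full data with uniformly distributed loadings. Hence no procedure, whether or not it is based on distances, separates the two laws uniformly over the loadings. Taking $\tilde P$ to be pure noise shows that, at noncritical ratios, $P$ is contiguous to noise exactly when $Q_\delta=0$.

**Remark 2.2.** The main difficulty arises when $V_\delta$ is neither zero nor the whole space. One cannot simply disclose the visible coordinates, since knowing them exactly may help to detect the others. The proof works instead with their posterior distribution.

### 2.3 What the Gini correlations retain

Let $\hat\rho_g$ be the U-statistic estimator used in [8], and put $\beta_j=\sum_k\pi_k\|\int x_{(j)}\,dP_k\|^2$. The following elementary expansion is of the kind studied in [19, 22].

**Proposition 2.2.** *Under C1–C3, in probability,*

$$
p\,\hat\rho_g(X,Z)\to\frac{\beta_1}2,\qquad q\,\hat\rho_g(Y,Z)\to\frac{\beta_2}2,\qquad N\hat\rho_g(W,Z)\to\frac{\beta_1+\beta_2}2 .
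$$

It follows that

$$
\hat\rho_g(W,Z)-\hat\rho_g(X,Z)=-\gamma_2\{\hat\rho_g(X,Z)-\hat\rho_g(Y,Z)\}+o_P(1/N).
$$

To first order, the added-value statistic is thus a negative multiple of the comparison statistic. The signs reported in all three applications of [8] follow this pattern.

## 3 Examples

Let $\hat x=\mathbb E[x\mid y,Z]$, $M(Q)=\mathbb E\,\hat x\hat x^\top$ and $\Sigma=\operatorname{Cov}(x\mid y,Z)$. Lemma 5.1 shows that a maximizer $Q$ of (1), with range $V$, satisfies

$$
\delta[M(Q)]=\Gamma Q(I-Q)^{-1},\qquad \mathbb E[x-\Pi_Vx\mid \Pi_Vx,Z]=0,\tag{2}
$$

and, for block-diagonal $\Delta\succeq0$,

$$
\delta\,\mathbb E\operatorname{tr}(\Delta\Sigma\Delta\Sigma)\le\operatorname{tr}\{\Gamma(I-Q)^{-1}\Delta(I-Q)^{-1}\Delta\}.\tag{3}
$$

**Example 3.1 (Everything is visible).** Let $d_1=d_2=1$ and $\beta_1,\beta_2>0$. By (2), $V_\delta$ contains the class means, so $V_\delta=\mathbb R^2$ for every $\delta>0$. Any two such laws that differ by more than sign changes of $x_{(1)}$ and $x_{(2)}$ can be separated, however small $\delta$ is.

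Within any countable family of these laws, distances therefore decide which group has the smaller Bayes error and whether $Y$ adds information. The CGC difference, to first order, only compares $\beta_1/p$ with $\beta_2/q$.

**Example 3.2 (A threshold for added value).** Let $Z=\pm1$ be balanced, let $e$ be an independent random sign, and fix $\mu,a,\sigma>0$. Under both laws take $x_{(1)}=(\mu Z,ae)$. Take $x_{(2)}=\sigma eZ$ under $P$ and $x_{(2)}=\sigma e$ under $\tilde P$. Then $Y$ adds information about $Z$ under $P$ and adds none under $\tilde P$. The added-value CGC statistic, multiplied by $N$, has the same negative limit in both cases.

The two laws have the same $\Phi_\delta$. Its largest maximizer is invariant under the symmetry $e\mapsto-e$, so $Q_\delta=\operatorname{diag}(q_0,q_1,q_2)$. By (2), $q_0>0$ and

$$
\frac{\gamma_1q_1}{1-q_1}=\delta a^2m(s),\qquad \frac{\gamma_2q_2}{1-q_2}=\delta\sigma^2m(s),
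$$

where $s=a^2q_1+\sigma^2q_2$ and $m(s)=\mathbb E\tanh(s+\sqrt s\,g)\le s$.

Put $\tau=\delta(a^4/\gamma_1+\sigma^4/\gamma_2)$. If $s>0$, these equations give $q_1,q_2>0$ and $s<\tau s$. If $s=0$, then (3) with $\Delta=\operatorname{diag}(0,a^2/\gamma_1,\sigma^2/\gamma_2)$ gives $\tau\le1$.

So for $\tau<1$ only $\mu Z$ is visible, and the visible parts agree. For $\tau>1$ everything is visible. The two laws are then not congruent, because the cross-covariance of the signals depends on the class only under $P$. Hence the added value of $Y$ can be consistently detected from distances if

$$
\lim n\Big(\frac{a^4}{p}+\frac{\sigma^4}{q}\Big)>1,
$$

and cannot if the limit is below one.

## 4 Conclusions and future work

Under C1–C3 and away from the critical ratios, consistent testing from distances is governed exactly by the visible part of the signal law. That part can contain much more than the class means retained by the CGC.

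The theorem does not cover the critical ratios, unbounded signals, or correlated or non-Gaussian noise. The test in part (b) is built for a specified pair of laws, and we make no claim that it can be computed efficiently. A practical estimator of the visible part would turn the theorem into a method for comparing predictors. The limit law of the likelihood ratio in case (a) also remains to be found.

## 5 Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $N$.

### 5.1 Two standard facts

**(F1)** Let $x$ be a bounded random vector, possibly accompanied by side information. Let $f(Q)$ be the expected divergence from $\mathcal N(0,I)$ of the conditional law of $Q^{1/2}x+g$ given that information. Then $f$ is twice continuously differentiable on the positive semidefinite cone, with

$$
f'(Q)[\Delta]=\tfrac12\mathbb E\,\hat x^\top\Delta\hat x,\qquad f''(Q)[\Delta,\Delta]=\tfrac12\mathbb E\operatorname{tr}(\Delta\Sigma\Delta\Sigma),
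$$

where $\hat x$ and $\Sigma$ are the posterior mean and covariance [14, 17]. In particular, $f$ is convex. If $Q\preceq Q'$, the observation at $Q$ can be simulated from the one at $Q'$.

**(F2)** A *replica* is a conditionally independent draw of the unknowns from their posterior. Replicas carry superscripts. Jointly with the data, each has the same law as the truth.

If two sequences of equivalent joint laws of unknowns and data are mutually contiguous, they remain so when finitely many replicas are appended. Indeed, a replica $\theta^1$ multiplies the likelihood ratio by $\ell(\theta^1,\text{data})/\ell(\text{data})$. Under the law in the numerator of $\ell$, the first factor is tight and $1/\ell(\text{data})$ has mean at most one.

### 5.2 Optimality conditions

Maximizers of (1) exist, because $J\to\infty$ as an eigenvalue tends to one.

**Lemma 5.1.** *Every maximizer $Q$ of $\Phi_\delta$ satisfies (2) and (3). Suppose also that, for some $\delta'>\delta$, the function $\Phi_{\delta'}$ has a maximizer $Q'\succeq Q$ with the same range $V$. Put $\kappa_0=\sqrt{\delta/\delta'}$. Then every block-diagonal $\Delta$ vanishing on $V$ satisfies*

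$$
\delta\,\mathbb E\operatorname{tr}(\Delta^\top\Sigma\Delta\Sigma)\le\kappa_0\operatorname{tr}\{\Delta^\top\Gamma(I-Q)^{-1}\Delta\}.\tag{4}
$$

**Proof.** By (F1), twice the gradient of $\Phi_\delta$ is $G=\delta[M(Q)]-\Gamma Q(I-Q)^{-1}$. All block-diagonal directions $\Delta\succeq0$ are feasible, and so is $-Q$. Hence $G\preceq0$ and $\operatorname{tr}GQ=0$, so $G$ vanishes on $V$. On $V^\perp$ it is a compression of $\delta[M(Q)]\succeq0$. Thus $G=0$.

Write $S=\Pi_Vx$ and $R=x-S$. From $G=0$ we get $\mathbb E[R\mid y,Z]=0$. Multiply by $e^{it^\top y}$, take expectations given $Z$, and cancel the characteristic function of $g$. This gives $\mathbb E[R\mid S,Z]=0$ and proves (2). Inequality (3) is the second-order condition.

For (4), put $B=\Gamma^{-1/4}(I-Q)^{1/2}$, $\Sigma_B=B\Sigma B$ and $T(\Delta)=\delta\,\mathbb E\operatorname{tr}(\Delta^\top\Sigma_B\Delta\Sigma_B)$. By (3), $T(\Delta)\le\|\Delta\|^2$ for $\Delta\succeq0$.

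If $\Delta\succeq0$ vanishes on $V$, then $T(\Delta)/\delta$ is the expectation of a convex function of $\mathbb E[RR^\top\mid y,Z]$. This function is the same for $Q$ and $Q'$. Jensen's inequality and (3) at $\delta'$ give $T(\Delta)\le\kappa_0^2\|\Delta\|^2$.

For general $\Delta$ with singular value decomposition $\sum_j\sigma_ja_jb_j^\top$, the Cauchy–Schwarz inequality gives

$$
T(\Delta)=\delta\,\mathbb E\sum_{j,l}\sigma_j\sigma_l(a_j^\top\Sigma_Ba_l)(b_j^\top\Sigma_Bb_l)\le\big\{T((\Delta\Delta^\top)^{1/2})\,T((\Delta^\top\Delta)^{1/2})\big\}^{1/2}.
$$

If $\Delta$ vanishes on $V$, so does $(\Delta^\top\Delta)^{1/2}$, and therefore $T(\Delta)\le\kappa_0\|\Delta\|^2$. Apply this to $B^{-1}\Delta B^{-1}$. ∎

### 5.3 Uniform loadings

Take $U=\operatorname{diag}(U_1,U_2)$ with independent, uniformly distributed frames $U_1,U_2$. Let $\mathbf W$ be the matrix with rows $w_i=Ux_i+g_i$.

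It suffices to prove Theorem 2.1 for $\mathbf W$. For part (a), this is because $\mathcal D_n$ is a function of $\mathbf W$ and the labels. For part (b), reconstruct the two centred point configurations from $\mathcal D_n$, rotate them uniformly, and add one common $\mathcal N(0,I/n)$ vector to all rows. The result has the law of $\mathbf W$ with $x_i$ replaced by $x_i-\bar x$. Since $n\|\bar x\|^2=O_P(1)$, this law and that of $\mathbf W$ are mutually contiguous.

More generally, a *design* is a list of $O(N)$ laws on a fixed ball, from which the $x_i$ are drawn independently. Let $L$ be the likelihood ratio of $\mathbf W$ with respect to pure noise, and let $\hat U=\mathbb E[U\mid\mathbf W]$.

Rows whose signals are known, with $[\sum x_ix_i^\top]=NH$, are equivalent to observing $\sqrt N\,UH^{1/2}$ in standard noise. We call them an *anchor* $H$. Every block-diagonal $H\succeq0$ can be realized in this way.

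To *pin* a design on $V$, draw $t$ uniformly from $[0,\sqrt N]$, disclose it, and add the anchor $t\Pi_V/N$. This takes $O(\sqrt N)$ rows. By (F1), the derivative of $\mathbb E\|\hat U\Pi_V\|^2$ in $t$ is $\mathbb E\|\operatorname{Cov}(U\Pi_V\mid\mathbf W)\|^2$, where matrices are treated as vectors. Averaging over $t$, every pinned design therefore satisfies

$$
\mathbb E\|\operatorname{Cov}(U\Pi_V\mid\mathbf W)\|^2\le d/\sqrt N.\tag{5}
$$

**Lemma 5.2.** *(i) Adding a row changes $\log L$ by a variable with bounded second moment. For a fixed design, $\operatorname{var}(\log L)=O(N)$.*

*(ii) Suppose $\mathbb E\|\operatorname{Cov}(U\mid\mathbf W)\|^2\to0$, and add a fixed number of new rows. The joint law of $\mathbf W$, the new signals and the new rows is within $o(1)$ in total variation of the law obtained by taking $w_i=\hat Ux_i+g_i$ for the new rows. Each new row increases $\mathbb E\log L$ by $\mathbb E\psi_{(i)}(\hat U^\top\hat U)+o(1)$, where $\psi_{(i)}$ is defined from its signal law as $\psi_k$ is from $P_k$.*

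**Proof.** (i) Let $b$ bound $\|x\|$. The increment is the logarithm of an average of $\exp(w^\top U^1x^1-\|x^1\|^2/2)$, where $U^1$ is a replica given the other rows and $x^1$ is a fresh signal. By Jensen's inequality, its exponential moments of orders $\pm1$ are at most $e^{2b^2}$. By rotation invariance, $L$ is independent of $U$. Given $U$ the rows are independent, so the Efron–Stein inequality bounds the variance.

(ii) The bounded matrices $U^{1\top}U^2$, $U^{1\top}\hat U$ and $\hat U^\top\hat U$ differ by $o_P(1)$. Given $\mathbf W$ and the new signals, the $\chi^2$ divergence between the two laws is

$$
\mathbb E\Big[\exp\Big\{\sum_ix_i^\top(U^1-\hat U)^\top(U^2-\hat U)x_i\Big\}\Bigm|\mathbf W\Big]-1=o_P(1).
$$

Let $\ell$ and $\hat\ell$ be the two conditional densities of the new rows given $\mathbf W$, with respect to noise. Their inner products in $L^2$ are averages of $\exp(\sum_ix_i^{1\top}Ax_i^2)$, with $A$ one of the three matrices above. So both are bounded in $L^2$, and $\ell-\hat\ell\to0$ in $L^2$. Hence $\int\ell\log\ell-\int\hat\ell\log\hat\ell\to0$. ∎

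Let $F_N(\delta,H)=N^{-1}\mathbb E\log L$ for the design with $\lfloor\delta\pi_kN\rfloor$ rows of class $k$ and anchor $H$. By (F1), $F_N$ is convex in $H$, with gradient $\frac12\mathbb E\hat U^\top\hat U$. This gradient is nondecreasing in $(\delta,H)$ for the order $\preceq$.

**Lemma 5.3.** $F_N(\delta,H)\to\Psi(\delta,H):=\max_Q\{\Phi_\delta(Q)+\frac12\operatorname{tr}HQ\}$.

**Proof.** By Lemma 5.2(i) and the bounded gradient, every subsequence has a further subsequence converging locally uniformly to a continuous function $F$. We show that $F=\Psi$.

*The case $\delta=0$.* Replace $U_1,U_2$ by matrices with independent $\mathcal N(0,1/p)$ and $\mathcal N(0,1/q)$ entries. Each is a uniform frame times an independent factor $I+O_P(N^{-1/2})$. The joint laws of frames and data in the two models are therefore mutually contiguous.

In the Gaussian model, direct calculation gives $U^{1\top}U^2\to H(\Gamma+H)^{-1}$. By (F2), the same holds for uniform frames. Integrating the gradient gives

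$$
F(0,H)=\tfrac12\operatorname{tr}\{H-\Gamma\log(I+\Gamma^{-1}H)\}=\Psi(0,H).
$$

*Lower bound.* Fix $Q$, and let $M_k$ be twice the block-diagonal gradient of $\psi_k$ at $Q$. Pin on $\mathbb R^d$, which changes $F_N$ by $o(1)$.

Start from the design in which every row of class $k$ is replaced by the anchor $M_k/N$, and restore the rows one at a time. By Lemma 5.2(ii) and convexity, each step increases $\mathbb E\log L$ by

$$
\mathbb E\{\psi_k(\hat U^\top\hat U)-\tfrac12\operatorname{tr}M_k\hat U^\top\hat U\}+o(1)\ge\psi_k(Q)-\tfrac12\operatorname{tr}M_kQ+o(1).
$$

Here $\hat U$ is computed from the other rows, and the error is uniform by (5). With $M=[M(Q)]$, we obtain

$$
F(\delta,H)\ge\Psi(0,H+\delta M)+\delta\psi(Q)-\tfrac\delta2\operatorname{tr}MQ\ge\Phi_\delta(Q)+\tfrac12\operatorname{tr}HQ.
$$

*Upper bound.* Let $\hat U$ belong to the design $(\delta,H)$, pinned on $\mathbb R^d$. Add a further anchor $D$. The conditional mean of the resulting increase in $\log L$ is the divergence of the new observation from noise. This is at least half the squared norm of its conditional mean. Since $\log L/N$ concentrates,

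$$
\tfrac12\operatorname{tr}D\hat U^\top\hat U\le F(\delta,H+D)-F(\delta,H)+o_P(1).\tag{6}
$$

Let $I_k$ be the increase in $\mathbb E\log L$ from adding one row of class $k$ to the unpinned design. By convexity of divergence, such an increment can only grow when the design is enlarged. Hence, for $\delta_0<\delta$,

$$
\frac{F(\delta,H)-F(\delta_0,H)}{\delta-\delta_0}\le\liminf\sum_k\pi_kI_k\le\liminf\mathbb E\psi(\hat U^\top\hat U).\tag{7}
$$

Let $\mathcal K(\delta)$ be the compact set of block-diagonal $0\preceq Q\preceq I$ such that $\frac12\operatorname{tr}DQ\le F(\delta,H+D)-F(\delta,H)$ for all anchors $D$. It increases with $\delta$, by monotonicity of the gradient. So does $\varphi(\delta)=\max_{\mathcal K(\delta)}\psi$. By (6), the right side of (7) is at most $\varphi(\delta)$. Letting the upper endpoint in (7) increase to $\delta$ gives

$$
F(\delta,H)-F(\delta-\epsilon,H)\le\epsilon\varphi(\delta-)=\epsilon\varphi(\delta-\epsilon)+o(\epsilon).
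$$

Let $Q_*$ attain $\varphi(\delta-\epsilon)$, and put $M=[M(Q_*)]$. The definition of $\mathcal K$, with $D=\epsilon M$, yields

$$
F(\delta,H)\le F(\delta-\epsilon,H+\epsilon M)+\epsilon\{\psi(Q_*)-\tfrac12\operatorname{tr}MQ_*\}+o(\epsilon).
$$

By convexity of $\psi$, the function $\Psi$ satisfies the reverse inequality with no error term.

We have $\|M\|\le b^2$, where $b$ bounds $\|x\|$. So for each $h>0$, the continuous function

$$
\delta\mapsto\max\{(F-\Psi)(\delta,H):\|H\|\le h-b^2\delta\}
$$

has nonpositive upper left Dini derivative throughout $(0,h/b^2]$. It is therefore nonincreasing. It vanishes at zero, so $F\le\Psi$. ∎

**Proof of Proposition 2.1.** For almost every $H\succ0$, the function $\Psi(\delta,\cdot)$ is differentiable at $H$. The maximizer $Q(\delta,H)$ is then unique and equals $\lim\mathbb E\hat U^\top\hat U$. So it is nondecreasing in $(\delta,H)$ on this set. As $H\to0$, it decreases to a maximizer $Q_\delta$ of $\Phi_\delta$, and $Q_\delta$ is nondecreasing in $\delta$.

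Any other maximizer $Q$ satisfies $\operatorname{tr}HQ\le\operatorname{tr}HQ(\delta,H)$. Letting $H\to0$ with an arbitrary limiting direction gives $Q\preceq Q_\delta$.

Finally, the convex function $\Psi(\cdot,0)$ is differentiable outside a countable set. At a point of differentiability, all maximizers have the same value of $\psi$, and hence of $J$. Since $J$ is strictly increasing for $\preceq$, they coincide. ∎

Call $\delta$ *regular* if the maximizer is unique. Call a design *admissible* if it has $(\delta\pi_k+o(1))N$ rows with signal $\lambda_Nx$ from class $k$, where $\lambda_N\to1$, together with $o(N)$ other rows.

**Lemma 5.4.** *Let $\delta$ be regular, and pin an admissible design on $\mathbb R^d$ or on $V_\delta$. Then $U^{1\top}U^2\to Q_\delta$ in probability, and the hypothesis of Lemma 5.2(ii) holds. Given the unpinned data, the mutual information between the pinning data and any fixed number of new rows from the $K$ classes tends to zero.*

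**Proof.** Write $Q=Q_\delta$. By (F1) and Lemma 5.2(i), the factor $\lambda_N$ and the $o(N)$ other rows do not affect Lemma 5.3. Uniqueness of the maximizer gives

$$
\Psi(\delta+\epsilon,D)-\Psi(\delta,0)=\epsilon\psi(Q)+\tfrac12\operatorname{tr}DQ+o(|\epsilon|+\|D\|).
$$

First pin on $\mathbb R^d$. Then (6) gives $\hat U^\top\hat U\preceq Q+o_P(1)I$, and (7) gives $\liminf\mathbb E\psi(\hat U^\top\hat U)\ge\psi(Q)$. If $Q'\preceq Q$ and $Q'\ne Q$, then $\psi(Q')<\psi(Q)$, since otherwise $\Phi_\delta(Q')>\Phi_\delta(Q)$. Hence $\hat U^\top\hat U\to Q$, and (5) gives $U^{1\top}U^2\to Q$.

Now pin on $V_\delta$, and let $u$ be the part of $U$ acting on $V_\delta^\perp$. The quantity $\mathbb E\|u^{1\top}u^2\|^2=\mathbb E\|\mathbb E[uu^\top\mid\mathbf W]\|^2$ can only grow when the pinning is extended to $\mathbb R^d$. So it tends to zero. Together with (5), this verifies the hypothesis of Lemma 5.2(ii), and the previous paragraph applies again.

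For one new row of class $k$, the mutual information is the pinned increment minus $I_k$, namely $\psi_k(Q)-I_k+o(1)$. These quantities are nonnegative, and by (7) their $\pi$-average tends to zero. The chain rule covers several rows. ∎

### 5.4 Proof of Theorem 2.1(b)

Choose $\delta_1<\delta$, regular for both laws, at which the visible subspaces are unchanged. Let $Q,\tilde Q$ be the maximizers at $\delta_1$.

We first claim that there are no block-diagonal $A,\tilde A$ with $A^\top A=Q$ and $\tilde A^\top\tilde A=\tilde Q$ such that $Ax+g$ and $\tilde A\tilde x+g$ have the same law in every class.

Suppose there were. Characteristic functions show that $Ax$ and $\tilde A\tilde x$ have the same laws. By (2), the values of $Ax$ in each block span the range of $A$ in that block, and likewise for $\tilde A$. So a block isometry $O$ between the visible subspaces carries $Q^{1/2}x$ to $\tilde Q^{1/2}\tilde x$ in law. The matrix

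$$
\delta_1[Q^{1/2}M(Q)Q^{1/2}]=\Gamma Q^2(I-Q)^{-1}
$$

is determined by the class-conditional laws of $Q^{1/2}x$. Since $t^2/(1-t)$ is injective on $[0,1)$, we get $OQO^\top=\tilde Q$. Thus $O$ is a congruence of the visible parts, a contradiction.

By compactness, there are $\eta,c>0$ with the following property. Whenever $\|A^\top A-Q\|\le\eta$ and $\|\tilde A^\top\tilde A-\tilde Q\|\le\eta$, the laws of $Ax+g$ and $\tilde A\tilde x+g$ have squared Hellinger distance at least $c$ in some class. This is uniform in $N$, because a block rotation moves both matrices into a fixed space.

Use a training sample of ratio $\delta_1$, and hold out $m$ further rows from each class. Simulate pinning data on $\mathbb R^d$ from their conditional law under $P$ given the training sample. Let $A$ be the resulting posterior mean of $U$. Construct $\tilde A$ from $\tilde P$ in the same way, with independent randomization.

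If $P$ is true, Lemmas 5.4 and 5.2(ii) show that $A^\top A\to Q$. They also show that, given $(A,\tilde A)$, the held-out rows are independent draws of $Ax+g$, up to $o(1)$ in total variation. The corresponding statements hold under $\tilde P$.

Decide for $\tilde P$ if $\|A^\top A-Q\|>\eta$. Failing that, decide for $P$ if $\|\tilde A^\top\tilde A-\tilde Q\|>\eta$. In the remaining case, apply the likelihood ratio test between the two product laws of the held-out rows. Both errors are at most $e^{-cm/2}+o(1)$, and $m$ is arbitrary. ∎

### 5.5 Proof of Theorem 2.1(a)

Let $V=V_\delta$, and split the signal as $x=(S,R)\in V\oplus V^\perp$. Let $P^\circ$ be the signal law of $S$ alone. Congruent visible parts give the same experiment $P^\circ$. So it suffices to show that the laws of $\mathbf W$ under $P$ and $P^\circ$ are mutually contiguous. We may assume $V\ne\mathbb R^d$.

Discarding rows preserves contiguity. We may therefore increase $\delta$ slightly and assume that it is regular and that (4) holds. The function (1) for $P^\circ$ is the restriction of $\Phi_\delta$ to matrices supported on $V$, so it has the same unique maximizer $Q$.

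From now on, $S$ and $R$ also denote the matrices with rows $S_i$ and $R_i$, and $U=(U_S,u)$. Steps 1–5 prove the following statement, for signals multiplied by any $\lambda_N\to1$:

$$
P^\circ(\mathbf W\in\mathcal A_N,\ S\in\mathcal S_N)\to0\quad\Longrightarrow\quad P(\mathbf W\in\mathcal A_N,\ S\in\mathcal S_N)\to0.\tag{8}
$$

We suppress $\lambda_N$, which affects no limit. In these steps both experiments are pinned on $V$, which only strengthens (8). The pinning rows have known $S_i$ and $R_i=0$.

**Step 1. Posterior marginals.** For bounded $f$, put $f_i=f(S_i,Z_i)$ and $\bar f_i=\mathbb E[f_i\mid\mathbf W]$. Delete two rows and apply Lemmas 5.4 and 5.2(ii). The posterior of the two deleted signals is asymptotically that of two independent observations $y=Q^{1/2}x+g$. Consequently,

$$
\text{the empirical law of }(\bar f_i)\text{ converges in probability to the law of }\mathbb E[f\mid y,Z].\tag{9}
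$$

This also holds for vector-valued $f$ and for every admissible design.

Call a random law $\mu$ on the matrices $S$ *typical* if, for every bounded $f$,

$$
n^{-2}\sum_{i,j}\Big\{\int(f_i-\bar f_i)(f_j-\bar f_j)\,d\mu\Big\}^2\to0\quad\text{in probability}.
$$

The same argument shows that the posterior of $S$ is typical. For a draw from a typical law, and bounded weights $v_i$ that are given before the draw, we have $n^{-1}\sum_iv_i(f_i-\bar f_i)\to0$.

Lemma 5.4 also gives $\|\mathbb E[uu^\top\mid\mathbf W]\|\to0$, while the operator norm of $\mathbf W$ is $O_P(\sqrt N)$. Hence any $S^*$ with bounded rows that is conditionally independent of $u$ given $\mathbf W$ satisfies

$$
\|S^{*\top}\mathbf Wu\|=o_P(N).\tag{10}
$$

**Step 2. Gaussian loadings.** Let $U_G$ be block-diagonal, with independent $\mathcal N(0,1/p)$ and $\mathcal N(0,1/q)$ entries. Replace $U_S$ by $U_G$ under $P^\circ$, and by $(I-uu^\top)U_G$ under $P$. As in Lemma 5.3, each new joint law is mutually contiguous with the old one. It is enough to prove (8) for the new laws. By (F2), the new posterior is typical, with the same $\bar f_i$, and (10) still holds.

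For a block-diagonal orthonormal frame $v$ in $\mathbb R^N$, let $a_v(S)$ be the likelihood ratio of $\mathbf Wv$ given $S$, under the new $P^\circ$, with respect to noise. It depends only on the span of $v$. Explicitly,

$$
a_v(S)=c_v(S)\exp\big\{\tfrac12\|[\Lambda_SS^\top\mathbf Wv]\|^2\big\},\qquad \Lambda_S=\{\operatorname{diag}(pI,qI)+[S^\top S]\}^{-1/2},
$$

where $c_v(S)\le1$ is a determinant factor. The functions $a_v$ multiply over orthogonal spans, and $a_v\ge c$ when $v$ has at most $2d$ columns.

Let $L_v$ be the prior mean of $a_v(S)$, and let $\mu_v$ be the prior of $S$ reweighted by $a_v/L_v$. For the whole space, write $L^\circ$ and $\mu^\circ$. Under the new $P$, the likelihood ratio of $\mathbf W$ given $(S,R,u)$ is

$$
a_{u^\perp}(S)\,b(R,u),\qquad b(R,u)=\exp\{\operatorname{tr}R^\top\mathbf Wu-\tfrac12\|R\|^2\}.
$$

We shall repeatedly use the following fact. Given $S$, $u$ and $\mathbf W(I-uu^\top)$, the rows of $\mathbf Wu$ are independent, each equal to $R_i$ plus standard noise. They are centred, by (2).

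**Step 3. The law $\mu_{u^\perp}$ is typical.** By contiguity, we may prove this with data generated from uniform loadings.

The reduced data $(u,\mathbf W(I-uu^\top))$ form a $P^\circ$ experiment. Let $\bar f_i^\circ$ be its posterior means. Step 1 and (F2) show that $\mu_{u^\perp}$ is typical with $\bar f_i^\circ$ in place of $\bar f_i$. It remains to compare these two arrays.

Draw $S^\circ$ from $\mu_{u^\perp}$. Its conditional mutual information with all the signals satisfies

$$
I(S^\circ;x\mid\mathbf W)\le\mathbb E\,\mathrm{KL}(\mu_{u^\perp}\,\|\,\mu^\circ)\le C+\mathbb E\log(L^\circ/L_{u^\perp}).
$$

Now $L_{u^\perp}/L^\circ=\int a_u^{-1}d\mu^\circ$, and (10) shows that $\log a_u=o_P(N)$ at a draw from $\mu^\circ$. Also $\log a_u\le\|\mathbf Wu\|^2/2$, which gives uniform integrability. Thus $I(S^\circ;x\mid\mathbf W)=o(N)$.

Disclose the signals in random order and apply the chain rule. There is a random set $A$ of $o(N)$ rows such that $I(S^\circ;x_i\mid\mathbf W,x_A)\to0$ for a uniformly chosen $i\notin A$.

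The design in which $x_A$ is known is admissible. By (9), the mean squares of $\mathbb E[f_i\mid\mathbf W,x_A]$ and $\bar f_i$ have the same limit $m_f$. So their difference tends to zero in $L^2$. Pinsker's inequality then gives $\mathbb E[f_i\mid\mathbf W,S^\circ]-\bar f_i\to0$ in $L^2$, on average over $i$. Therefore

$$
\mathbb E\,n^{-1}\sum_if(S_i^\circ,Z_i)(f_i-\bar f_i)\to0.
$$

We may replace $f(S_i^\circ,Z_i)$ by $\bar f_i^\circ$ in this display. On average over $i$, we have $\mathbb E\bar f_i^\circ f_i=\mathbb E(\bar f_i^\circ)^2\to m_f$. Hence $\mathbb E\bar f_i^\circ\bar f_i\to m_f$, and so $\mathbb E(\bar f_i^\circ-\bar f_i)^2\to0$, as required.

**Step 4. A good event.** Return to Gaussian loadings. Draw replicas $(S^a,R^a,u^a)$ for $a=1,2$. Write $\mu_a=\mu_{(u^a)^\perp}$, $L_a=L_{(u^a)^\perp}$ and $\Omega_i^a=\mathbb E[R_iR_i^\top\mid S_i=S_i^a]$. Draw $S^3,\dots,S^{m+2}$ independently from $\mu_1$, and let $\bar S$ be their mean.

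Put $\rho=u^{1\top}u^2$ and

$$
v^1=(u^2-u^1\rho)(I-\rho^\top\rho)^{-1/2},\qquad v^2=(u^1-u^2\rho^\top)(I-\rho\rho^\top)^{-1/2}.
$$

Both $(u^1,v^1)$ and $(u^2,v^2)$ are orthonormal bases of the same space $E$.

For matrices $S,S'$, set $d_i=\Lambda_S(S_i-S_i')$. Call $(S,S')$ *stable for $a$* if

$$
\sum_id_i^\top\xi(I+\Omega_i^a)\xi^\top d_i\le\kappa\|\xi\|^2\quad\text{for all block-diagonal }\xi:V^\perp\to V.\tag{11}
$$

Let $\mathcal G$ be the event that all of the following hold.

- **(G0)** $L_1\ge L_2$.
- **(G1)** $\|\rho\|\le\eta$, and $\|S^{a\top}\mathbf Wv^a\|\le\eta N$ for $a=1,2$.
- **(G2)** $(S^1,\bar S)$ is stable for 2, and $(S^2,\bar S)$ is stable for 1. Moreover, $\sum_i\operatorname{tr}(\Delta^\top\Omega_i^1\Delta\Omega_i^2)\le\kappa N\operatorname{tr}\Delta^\top\Gamma\Delta$ for all block-diagonal $\Delta$ on $V^\perp$.
- **(G3)** $\|S^{j\top}\mathbf Wu^a\|\le T\sqrt N$ for $j\ge3$ and $a=1,2$.

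We claim that $\kappa<1$ and $m$ can be fixed so that, for all sufficiently small $\eta>0$,

$$
\lim_{T\to\infty}\limsup_{N\to\infty}P(\text{(G0) holds and }\mathcal G\text{ fails})=0.\tag{12}
$$

*Condition (G1).* It holds with probability tending to one, by Lemma 5.4, (10) and the last paragraph of Step 2.

*Condition (G2).* By typicality, we may replace functions of $S_i^j$, $j\ge3$, by their posterior means, and then do the same for $S_i^1$ and $S_i^2$. Put $\zeta=(\Gamma+\delta[\mathbb ESS^\top])^{-1/2}\xi$, where the expectation refers to one observation. By (9), the left side of (11) for $(S^1,\bar S)$ and $a=2$ converges to

$$
(1+1/m)\,\delta\,\mathbb E\operatorname{tr}\{\zeta^\top\Sigma_{SS}\zeta(I+\Sigma_{RR})\}.
$$

Here $\Sigma_{SS}$ and $\Sigma_{RR}$ are the compressions of $\Sigma$ to $V$ and $V^\perp$. By (4), this limit is at most

$$
(1+1/m)\operatorname{tr}\zeta^\top\{\delta[\mathbb E\Sigma_{SS}]+\kappa_0\Gamma(I-Q)^{-1}\}\zeta.
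$$

By (2), the same trace with $\kappa_0$ replaced by 1 equals $\|\xi\|^2$. So (11) holds with probability tending to one, for large $m$ and some $\kappa<1$. The other pair is treated identically. The last part of (G2) follows from (4), with $\Delta$ acting on $V^\perp$ and $\kappa>\kappa_0$.

Let $\hat S$ be the mean of $\mu_2$. The same calculation, without the factor $1+1/m$, shows that $(S^j,\hat S)$ is stable for 2 with probability tending to one, for each $j\ge3$.

*A linearization.* Suppose that $v$ is a block-diagonal frame of the same size as $u$, that $\|S^\top\mathbf Wv\|\le\eta N$, and that $\|S'^\top\mathbf Wv\|\le T'\sqrt N$. Let $\xi$ be block-diagonal with independent $\mathcal N(0,(1+\eta)^2)$ entries. Then, for large $N$,

$$
a_v(S)^{1+\eta}\le C_{T',\eta}\,\mathbb E_\xi\Big[\mathbf 1\{\|\xi\|\le C\eta\sqrt N\}\exp\sum_i\theta_i^\top v^\top w_i\Big],\qquad\theta_i=\xi^\top d_i.\tag{13}
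$$

Indeed, put $\Xi=[\Lambda_S(S-S')^\top\mathbf Wv]$. The left side is at most $C_{T',\eta}\exp\{(1+\eta)^2\|\Xi\|^2/2\}$. This exponential is the expectation in (13) without its indicator. The tilted law of $\xi$ is centred at $(1+\eta)^2\Xi$, so the indicator retains at least half of its mass.

On the range of integration, $\|\theta_i\|\le C\eta$, with $C$ independent of $T'$ and $\eta$. Since $a_v\ge c$, the bound also holds for $a_v(S)$ itself.

*Condition (G3).* For $a=1$, regard the first replica as the truth. The last paragraph of Step 2 gives $\mathbb E\|S^{j\top}\mathbf Wu^1\|^2\le CN$.

For $a=2$, we use (G0), which gives

$$
\frac{d\mu_1}{d\mu_2}=\frac{a_{u^2}}{a_{u^1}}\,\frac{L_2}{L_1}\le Ca_{u^2}.
$$

Now regard the second replica as the truth. We have $\|\hat S^\top\mathbf Wu^2\|\le T'\sqrt N$ except with probability $C/T'^2$. By (10), $\|S^{j\top}\mathbf Wu^2\|\le\eta N$ with probability tending to one. So the probability that (G0) holds and $\|S^{j\top}\mathbf Wu^2\|>T\sqrt N$ is at most

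$$
\frac C{T'^2}+o(1)+C\,\mathbb E\int a_{u^2}(S)\,\chi(S)\,\mathbf 1\{\|S^\top\mathbf Wu^2\|>T\sqrt N\}\,\mu_2(dS).
$$

Here $\chi(S)$ indicates that $(S,\hat S)$ is stable for 2 and that the hypotheses of (13) hold with $S'=\hat S$ and $v=u^2$.

Condition on $S^2$, $u^2$ and $\mathbf W(I-u^2u^{2\top})$. This fixes $\mu_2$, $\hat S$ and the stability event. Since $R_i^2$ is bounded and centred, the $i$th row of $\mathbf Wu^2$ has log moment generating function at most $\frac12\theta_i^\top(I+\Omega_i^2)\theta_i+C\|\theta_i\|^3$. By (11) and (13), the conditional mean of $a_{u^2}(S)^{1+\eta}\chi(S)$ is at most

$$
C_{T',\eta}\,\mathbb E_\xi\exp\{(\kappa+C\eta)\|\xi\|^2/2\},
$$

which is finite for small $\eta$. The last indicator in the integral has conditional mean at most $C/T^2$. By Hölder's inequality, the integral term tends to zero as $T\to\infty$, uniformly for large $N$. Letting $T'\to\infty$ proves (12).

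**Step 5. The second moment.** Fix an event $\mathcal S$ for $S$ with positive probability. Let $L^\circ_{\mathcal S}$ and $L_{v,\mathcal S}$ be the prior means defined in Step 2, restricted to $\mathcal S$. Put

$$
\omega(\mathbf W)=P(\mathcal G,\ S^1\in\mathcal S,\ S^2\in\mathcal S\mid\mathbf W).
$$

Writing $\mathbb E_0$ for expectation under pure noise, we show that

$$
\mathbb E_0[L^2\omega/L^\circ_{\mathcal S}]\le C_T.\tag{14}
$$

The numerator is the average, over two independent prior draws with $S^1,S^2\in\mathcal S$, of

$$
\prod_{a=1}^2a_{E^\perp}(S^a)\,a_{v^a}(S^a)\,b(R^a,u^a)\ \int\mathbf 1_{\mathcal G}\,d\mu_1^{\otimes m}.
$$

The denominator is at least $cL_{E^\perp,\mathcal S}$. On $\mathcal G$ we have $a_{v^1}(S^j)\le C_T$ for $j\ge3$, and always $L_1\ge cL_{E^\perp}$. Thus $\mu_1$ may be replaced by $\mu_{E^\perp}$ at the cost of a constant. After this replacement, the law of $\bar S$ does not depend on $\mathbf W\Pi_E$.

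Fix $u^1$, $u^2$, $\mathbf W\Pi_{E^\perp}$ and all the matrices $S^j$, subject to $\|\rho\|\le\eta$ and (G2). Bound both factors $a_{v^a}(S^a)$ by (13), with $S'=\bar S$, and then drop $\mathbf 1_{\mathcal G}$. Integrating the standard Gaussian matrix $\mathbf W\Pi_E$ gives, for row $i$, the exponential of

$$
R_i^{1\top}\rho R_i^2+R_i^{2\top}\theta_i^1+R_i^{1\top}\theta_i^2+\tfrac12\|\theta_i^1\|^2+\tfrac12\|\theta_i^2\|^2+O(r_i^3),
$$

where $r_i=\|\rho\|+\|\theta_i^1\|+\|\theta_i^2\|\le C\eta$. Here we used $u^{2\top}v^1=I+O(\|\rho\|^2)$, its counterpart for $u^{1\top}v^2$, and $v^{1\top}v^2=O(\|\rho\|)$.

The vectors $R_i^1$ and $R_i^2$ are independent, bounded and centred. So the first three terms are centred and uncorrelated. After averaging over them, the logarithm of the factor for row $i$ is at most

$$
\tfrac12\operatorname{tr}(\rho^\top\Omega_i^1\rho\Omega_i^2)+\tfrac12\theta_i^{1\top}(I+\Omega_i^2)\theta_i^1+\tfrac12\theta_i^{2\top}(I+\Omega_i^1)\theta_i^2+Cr_i^3.
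$$

By (G2), the sum over $i$ is at most

$$
\tfrac12(\kappa+C\eta)\{N\operatorname{tr}\rho^\top\Gamma\rho+\|\xi^1\|^2+\|\xi^2\|^2\}.
$$

For small $\eta$, the integrals over $\xi^1$ and $\xi^2$ are bounded. Averaging over the $S^j$ and dividing by the denominator leaves $L_{E^\perp,\mathcal S}$, whose mean under noise is at most one.

It remains to integrate $\rho$. Its first block is an $r\times r$ corner of a uniform $p\times p$ orthogonal matrix, for some $r\le d$. The density of this block is at most

$$
Cp^{r^2/2}\det(I-\rho_1^\top\rho_1)^{(p-2r-1)/2}\le Cp^{r^2/2}e^{-(p-2r-1)\|\rho_1\|^2/2}.
$$

The second block is independent and satisfies the same bound with $q$. Since $\kappa+C\eta<1$, this proves (14).

Let $e(\mathbf W)$ be the conditional probability of the event in (12). By symmetry of the replicas, $\omega+e\ge\frac12P(\mathcal S\mid\mathbf W)^2$. The Cauchy–Schwarz inequality and (14) give, for every $\mathcal A$,

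$$
P(\mathcal A\cap\mathcal S)\le\sqrt{2\mathbb Ee}+\sqrt2\,\mathbb E_0[\mathbf 1_{\mathcal A}L\sqrt\omega]\le\sqrt{2\mathbb Ee}+\sqrt{2C_T\,P^\circ(\mathcal A\cap\mathcal S)}.
$$

With (12), this proves (8). In particular, $P$ is contiguous with respect to $P^\circ$.

**Step 6. The reverse direction.** Return to uniform loadings without pinning. We use Borell's reverse hypercontractive inequality [2]: if $G,G'$ are jointly Gaussian standard vectors with cross-covariance $rI$, $0<r<1$, then

$$
\Pr(G\in A,\ G'\in B)\ge\{\Pr(G\in A)\Pr(G'\in B)\}^{1/(1-r)}.
$$

Suppose that $P(\mathcal B_N)\to0$ but $P^\circ(\mathcal B_N)\ge2c$ along a subsequence. Both laws are invariant under block rotations, so we may take $\mathcal B_N$ invariant. The event $\mathcal S_N=\{P^\circ(\mathcal B_N\mid S)\ge c\}$ has probability at least $c$.

Put $\epsilon_N=\max\{P(\mathcal B_N)^{1/2},1/N\}$. Choose $r_N\to1$ from below so slowly that $\epsilon_N^{1-r_N}\to0$. Let $\mathbf W^+$ be data with signal $x/r_N$, and realize

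$$
\mathbf W=r_N\mathbf W^++\sqrt{1-r_N^2}\,G
$$

with fresh noise $G$. Define

$$
\mathcal A_N=\{w:\Pr(\mathbf W\in\mathcal B_N\mid\mathbf W^+=w)\le\epsilon_N\}.
$$

By Markov's inequality, $P(\mathbf W^+\in\mathcal A_N)\to1$.

Under $P^\circ$, condition on $S$ and $U_S$. By invariance, the probabilities of $\mathcal A_N$ and $\mathcal B_N$ do not depend on $U_S$. The two noise matrices have correlation $r_N$, and the event $\{\mathbf W^+\in\mathcal A_N,\ \mathbf W\in\mathcal B_N\}$ has conditional probability at most $\epsilon_N$. On $\mathcal S_N$, Borell's inequality gives

$$
P^\circ(\mathbf W^+\in\mathcal A_N\mid S)\le\epsilon_N^{1-r_N}/c\to0.
$$

By (8) with $\lambda_N=1/r_N$, it follows that $P(\mathbf W^+\in\mathcal A_N,\ S\in\mathcal S_N)\to0$. But this probability is at least $c-o(1)$, a contradiction. ∎

### 5.6 Remaining proofs

**Proof of Corollary 2.1.** Necessity follows from Theorem 2.1(a). For sufficiency, enumerate both families and use Theorem 2.1(b) to test each member of one against each member of the other. Keep the first $m_N$ members of each family, where $m_N\to\infty$ so slowly that the sum of all pairwise errors tends to zero. Decide for $\mathcal H_1$ if one of its retained members wins against every retained member of $\mathcal H_0$. ∎

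**Proof of Proposition 2.2.** The numerator of $\hat\rho_g(X,Z)$ is $\sum_{i\ne j}c_{ij}\|X_i-X_j\|$, where

$$
c_{ij}=\frac1{n(n-1)}-\sum_k\frac{\mathbf 1\{Z_i=Z_j=k\}}{n(n_k-1)}.
$$

These coefficients are symmetric, are $O(n^{-2})$, and have zero row sums.

Write $\|X_i-X_j\|^2=2p(1+t_{ij})$. Then $\mathbb E|t_{ij}|^3=O(p^{-3/2})$, and $pt_{ij}^2$ has bounded variance and mean $2+o(1)$. The denominator of $\hat\rho_g$ is $\sqrt{2p}\,(1+o_P(1))$. Expanding the square root gives

$$
p\hat\rho_g(X,Z)=(1+o_P(1))\Big\{-\frac12\sum_{i\ne j}c_{ij}X_i^\top X_j-\frac18\sum_{i\ne j}c_{ij}\,pt_{ij}^2+O_P(p^{-1/2})\Big\}.
$$

The second sum has mean $o(1)$ and variance $O(1/n)$. The first term has mean $\beta_1/2+o(1)$ and variance $O(1/n+p/n^2)$. The same calculation applies to $Y$ and $W$. ∎
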